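# How Large Can the Social Gap Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can make qualified people pay for acceptance, and one group may pay more than another. This difference is the *social gap*. We ask how large it can be over all classifiers, given the two groups.

The gap never exceeds the earth mover's distance between the groups' qualified members. We prove two sharp converses. For any norm cost, in any dimension, some classifier realizes this distance up to a logarithm, and the logarithm is necessary. We also determine how this loss grows as feature changes become one-way. If the group that is to bear the gap is named in advance, the loss can be polynomial, and we give the optimal inequality, constants included.

## 1 Introduction

People who face a published decision rule change their features to satisfy it. Milli, Miller, Dragan and Hardt [12] measure what this demands of qualified individuals by the *social burden*, their expected cost of reaching acceptance. The *social gap* is the difference between the burdens of two groups. Those authors show that the gap is positive and grows with the acceptance threshold when one group stochastically dominates the other, under assumptions that make the cost one-dimensional.

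That is a sufficient condition, and most pairs of groups do not meet it. With several features, each group is typically ahead in some respects and behind in others. These differences might cancel under every classifier, or some classifier might add them all up. So we ask: **which differences between two groups can become a social gap, and how large a gap?**

An upper bound is immediate. A member of one group can first acquire the features of a member of the other and then copy that person's response. The gap is therefore at most the cost of transporting one group onto the other.

A converse does not follow from Kantorovich–Rubinstein duality. Duality certifies the transport cost with an arbitrary Lipschitz function, whereas a burden is the distance to a set. We determine how much this restriction loses.

### 1.1 Our Contributions

Let $W$ be the cost of transporting the qualified members of group $b$ onto those of group $a$. Let $D$ be the largest cost from one of the former to one of the latter, and let $n$ be the number of distinct feature vectors among them. Suppose that reversing a change costs at most $\lambda$ times as much as making it.

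1. **An exact bound for a named group.** The largest gap $\Gamma_+$ against group $b$ satisfies
$$\frac{\lambda W+\Gamma_+}{\lambda+1}\le \big(D^{\lambda}\,\Gamma_+\big)^{1/(\lambda+1)}.$$
This is optimal for all values of $\lambda$, $D$ and $\Gamma_+$ (Section 3).

2. **A dimension-free characterization.** If changes can be made gradually, the largest absolute gap $\Gamma$ satisfies
$$W=O\big(q\log_q N\big)\,\Gamma,\qquad N=\min\{n,\lceil 2D/W\rceil\},\quad q=\min\{\lceil\lambda\rceil+1,N\}.$$
For norms the factor is $O(\log N)$ (Section 4).

3. **Matching examples.** The factor $q\log_qN$ is optimal up to a universal constant for every $\lambda$ and $N$, already for a single score with a linear cost (Section 5).

## 2 Model

**Costs.** Changing features from $x\in\mathcal X$ to $x'\in\mathcal X$ costs $c(x,x')\in[0,\infty)$ for both groups. We assume $c(x,x)=0$ and the triangle inequality. For $\lambda\ge1$, the cost is *$\lambda$-reversible* if $c(x',x)\le\lambda c(x,x')$ for all $x,x'$. Symmetric costs have $\lambda=1$, and $\lambda=\infty$ imposes no condition. A function $h$ is *Lipschitz* if $h(x)-h(x')\le c(x,x')$ for all $x,x'$.

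**Social gap.** We identify a classifier with its acceptance set $A\neq\emptyset$. The individual burden is the Lipschitz function
$$b_A(x)=\inf_{x'\in A}c(x,x').$$
Let $\mu_a,\mu_b$ be the feature distributions of the positive (qualified) individuals of the two groups. We take them to be finitely supported. Let $V$ be the union of the supports and $n=|V|$. Write $\sigma(h)=\mathbb E_{\mu_b}h-\mathbb E_{\mu_a}h$. The social gap of [12] is $\mathcal G(A)=\sigma(b_A)$.

**Definition 2.1 (Worst-case gaps).** $\Gamma_+=\sup_A\mathcal G(A)$ and $\Gamma=\sup_A|\mathcal G(A)|$.

Every classifier in these suprema is a Stackelberg equilibrium for some population of negatives. Given $A$, add two negatives with the same features for each positive who remains rejected after best responding. The outcome then agrees with the majority label at every feature vector, so no classifier is more accurate. Thus $\Gamma$ is also the largest equilibrium gap compatible with the given positives.

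**Transport cost.** Let $W$ be the minimum of $\mathbb E\,c(x,x')$ over couplings of $x\sim\mu_b$ and $x'\sim\mu_a$. Let $D$ be the maximum of $c(x,x')$ over $x\in\operatorname{supp}\mu_b$ and $x'\in\operatorname{supp}\mu_a$. Every Lipschitz $h$ has $\sigma(h)\le W$, and $\mathcal G(\mathcal X)=0$. Hence
$$0\le\Gamma_+\le W\le D.$$
If the groups are named so that $W$ is the larger of the two directed transport costs, then also $\Gamma\le W$. We use the following standard form of duality.

**Lemma 2.1.** *There is a Lipschitz $\phi:\mathcal X\to[0,D]$ with $\sigma(\phi)=W$ and $\phi(x_0)=0$ for some $x_0\in V$.*

*Proof.* Linear programming duality gives functions $\beta$ on $\operatorname{supp}\mu_b$ and $\alpha$ on $\operatorname{supp}\mu_a$ with $\beta(x)-\alpha(x')\le c(x,x')$ and $\mathbb E_{\mu_b}\beta-\mathbb E_{\mu_a}\alpha=W$. Shift both so that $\min\alpha=\alpha(x_0)=0$, and set
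$$\phi(x)=\min\Big\{D,\ \min_{x'\in\operatorname{supp}\mu_a}\big(\alpha(x')+c(x,x')\big)\Big\}.$$
This function is Lipschitz, and $\phi\le\alpha$ on $\operatorname{supp}\mu_a$. On $\operatorname{supp}\mu_b$, the inner minimum lies between $\beta(x)$ and $c(x,x_0)\le D$, so $\phi\ge\beta$. Thus $\sigma(\phi)\ge W$, and equality follows. ∎

We fix this $\phi$ throughout.

## 3 Social Gap Versus Transport Cost

In this section we bound the gap against a named group. The idea is to subtract burdens from $\phi$ a little at a time. Each subtraction lowers the remainder but makes it steeper, which slows later progress. Tracking the two effects gives the exact answer.

### 3.1 General Bound

**Theorem 3.1.** *If $c$ is $\lambda$-reversible with $\lambda<\infty$, then*
$$\lambda W+\Gamma_+\le(\lambda+1)\,D^{\lambda/(\lambda+1)}\,\Gamma_+^{1/(\lambda+1)}.\tag{1}$$

*Proof.* Fix $s>0$ and an integer $K\ge s$. Put $\eta=s/K$ and $\Delta=\max_{V\times V}c$. Starting from $g_0=\phi$, define
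$$A_k=\{x\in V:g_k(x)\le\eta\Delta\},\qquad g_{k+1}=g_k-\eta\, b_{A_k}.$$
Each $A_k$ contains $x_0$. The update leaves values on $A_k$ unchanged and lowers the other values on $V$ by at most $\eta\Delta$. Hence $g_k\ge0$ on $V$.

Reversibility gives $b_A(x')-b_A(x)\le\lambda c(x,x')$ for every $A$. By induction,
$$g_k(x)-g_k(x')\le(1+\lambda k\eta)\,c(x,x').$$
Taking $x'\in A_k$ yields $b_{A_k}\ge(g_k-\eta\Delta)/(1+\lambda k\eta)$, and therefore
$$g_{k+1}-\eta\Delta\le\Big(1-\frac{\eta}{1+\lambda k\eta}\Big)(g_k-\eta\Delta).$$
The factors are nonnegative, and their product over $k<K$ is at most
$$\exp\Big(-\int_0^s\frac{dt}{1+\lambda t}\Big)=(1+\lambda s)^{-1/\lambda}.$$
So $0\le g_K\le\eta\Delta+D(1+\lambda s)^{-1/\lambda}$ on $V$. Since $W=\sigma(g_K)+\eta\sum_{k<K}\mathcal G(A_k)$, letting $K\to\infty$ gives
$$W\le s\,\Gamma_++D(1+\lambda s)^{-1/\lambda}.$$
This also holds at $s=0$. If $\Gamma_+=0$, let $s\to\infty$ to get $W=0$. Otherwise choose $1+\lambda s=(D/\Gamma_+)^{\lambda/(\lambda+1)}$, which gives (1). ∎

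Rearranging, and using $(\lambda/(\lambda+1))^{\lambda+1}\ge1/4$, gives explicit bounds.

**Corollary 3.1.** *If $W>0$ and $\lambda<\infty$, then $\Gamma_+\ge\frac14W(W/D)^\lambda$. For symmetric costs, each of the two groups faces a worst-case gap of at least*
$$\big(\sqrt D-\sqrt{D-W}\big)^2 .$$

### 3.2 Optimality

The extremal population has one concentrated group, while the other has specialized in many directions and to very different degrees.

**Theorem 3.2.** *Let $1\le\lambda<\infty$ and $0<\varepsilon<D$. There are $\lambda$-reversible instances with this $D$ and with $\Gamma_+=\varepsilon$ in which the two sides of (1) are arbitrarily close.*

*Proof.* Fix $k\geq 1$, and put $\rho=(D/\varepsilon)^{1/k}$ and $\theta=(1+\lambda)/(\rho+\lambda)$. Let $\mathcal X$ be a star of segments of lengths $r_i=\varepsilon\rho^i$, $0\le i\le k$, joined at a center $o$. Moving outward costs $1$ per unit length, and moving inward costs $\lambda$.

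Group $b$ sits at $o$. Group $a$ has mass $p_i$ at the tip of segment $i$, where $\sum_{j\ge i}p_j=\theta^i$ for $0\le i\le k$. Since $\rho\theta-1=\lambda(1-\theta)$, induction gives
$$r_i\theta^i-\lambda\sum_{j<i}p_jr_j=\varepsilon\qquad(0\le i\le k).\tag{2}$$

Given $A$, let $r=b_A(o)$, and let $i$ be the least index with $r_i\ge r$. A segment $j<i$ contains no accepted point, so its tip has burden $\lambda r_j+r$. By (2),
$$\mathcal G(A)\le r-\sum_{j<i}p_j(\lambda r_j+r)=r\theta^i-\lambda\sum_{j<i}p_jr_j\le\varepsilon .$$
Accepting exactly the tips gives equality, so $\Gamma_+=\varepsilon$.

Finally, $W=\sum_jp_jr_j$, so (2) at $i=k$ gives $\lambda W+\varepsilon=(\lambda+1)D\theta^k$. As $k\to\infty$, $\theta^k\to(\varepsilon/D)^{1/(\lambda+1)}$. ∎

## 4 Gaps Against Either Group

If a gap against either group counts, much more of $W$ can be realized. We need only that a change of features can be stopped partway.

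**Definition 4.1 (Gradual cost).** A cost is *gradual* if, whenever $T=c(x,x')>0$, there is a path $(z_t)_{0\le t\le T}$ from $x$ to $x'$ with $c(z_s,z_t)=t-s$ for all $s\le t$.

**Example 4.1.** On a convex feature space, $c(x,x')=h(x'-x)$ is gradual for every nonnegative, convex, positively homogeneous $h$. This covers all norms. It also covers $\|(x'-x)_+\|_p$, under which lowering a feature is free. The stars of Theorem 3.2 are gradual too, so this assumption does not improve (1).

Throughout this section the cost is gradual. We cut the range of $\phi$ into intervals and approximate $\phi$ by one truncated burden per interval. We then merge neighboring intervals in rounds. The errors of a whole round are controlled at once, because classifiers acting on disjoint intervals can be combined into one.

### 4.1 Combining Classifiers

For $r\ge0$, let $A^r=\{x:b_A(x)\le r\}$. For $t\ge0$, let $S_t=\{x:\phi(x)\le t\}$. If $\emptyset\ne A\subseteq S_t$, then $\phi\le t+b_A$, and so $A^r\subseteq S_{t+r}$. Define
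$$R(A,\delta)=\sigma\big(\min\{b_A,\delta\}\big),$$
with the convention $b_\emptyset=\infty$.

**Lemma 4.1.** *For every classifier $A$, we have $b_{A^r}=(b_A-r)_+$. Consequently,*
$$R(A,\delta)=\mathcal G(A)-\mathcal G(A^\delta),\qquad R(A,r+\delta)=R(A,r)+R(A^r,\delta).\tag{3}$$

*Proof.* Every $z\in A^r$ has $c(x,z)\ge b_A(x)-r$. Conversely, suppose $b_A(x)>r$ and $x'\in A$. The path from $x$ to $x'$ is in $A^r$ after cost $c(x,x')-r$. This proves the first identity, and (3) follows from it. ∎

For the next three lemmas, assume $\lambda<\infty$. All intervals are nondegenerate closed subintervals of $[0,D]$. A classifier is *confined to* $I=[u,v]$ if it rejects only points with $u<\phi<v$. Let $\gamma(I)$ be the supremum of $\mathcal G(A)-\mathcal G(A')$ over classifiers $A,A'$ confined to $I$. Then $0\le\gamma(I)\le2\Gamma$.

**Lemma 4.2.** *If intervals $I_j\subseteq I$ have disjoint interiors, then $\sum_j\gamma(I_j)\le\gamma(I)$.*

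*Proof.* It suffices to treat finitely many intervals. Let $A_j$ be confined to $I_j$. The set $A=\bigcap_jA_j$ contains $x_0$ and is confined to $I$. We claim that $b_A=\sum_jb_{A_j}$.

Both sides vanish at $x$ unless $\phi(x)$ is interior to some $I_j$. In that case the right side equals $b_{A_j}(x)$, which is at most $b_A(x)$. For the reverse inequality, take $x'\in A_j$.

- If $\phi(x')\in I_j$, then $x'\in A$.
- Otherwise, reversibility shows that $c(x,x')>0$ and that $\phi$ is continuous along the path from $x$ to $x'$. Somewhere on the path, $\phi$ equals an endpoint of $I_j$, and that point lies in $A$.

Either way $b_A(x)\le c(x,x')$, which proves the claim. Hence $\mathcal G(A)=\sum_j\mathcal G(A_j)$. Apply this to two families $(A_j)$ and $(A_j')$, subtract, and take suprema. ∎

**Lemma 4.3.** *Let $S_u\subseteq L,M\subseteq S_t$, and let $\delta,\rho>0$ and $u\le t$ satisfy $t+\delta+\rho\le v$. Then*
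$$|R(L,\delta)-R(M,\delta)|\le2\lceil\lambda\delta/\rho\rceil\,\gamma([u,v]).$$

*Proof.* First suppose $\lambda\delta\le\rho$, and let $Z=\{x:\phi(x)\ge v\}$. If $b_L(x)<\delta$, then $\phi(x)<t+\delta$. If $b_Z(x)<\delta$, reversibility gives $\phi(x)>v-\lambda\delta\ge t+\delta$. These cannot both happen, so
$$\min\{b_{L\cup Z},\delta\}=\min\{b_L,\delta\}+\min\{b_Z,\delta\}-\delta.$$
Both $L\cup Z$ and $(L\cup Z)^\delta$ are confined to $[u,v]$. Applying $\sigma$ and (3) gives
$$|R(L,\delta)+R(Z,\delta)|\le\gamma([u,v]).$$
The same holds for $M$, and subtracting proves this case.

In general, let $p=\lceil\lambda\delta/\rho\rceil$. By (3), $R(L,\delta)=\sum_{j=0}^{p-1}R(L^{j\delta/p},\delta/p)$, and likewise for $M$. Apply the first case to each pair of terms, with $t+j\delta/p$ and $\delta/p$ in place of $t$ and $\delta$. ∎

Now assign to each interval the number
$$\Xi([u,v])=2R\big(S_u,(v-u)/2\big).$$
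This assignment is almost additive.

**Lemma 4.4.** *If $I$ is cut into at most $q$ intervals $J_i$, then*
$$\Big|\Xi(I)-\sum_i\Xi(J_i)\Big|\le12(q+4\lambda)\,\gamma(I).$$
*If $\lambda=1$ and $q=2$, the right side can be replaced by $4\gamma(I)$.*

*Proof.* Write $I=[u,v]$ and $J_i=[u_i,u_i+2\delta_i]$, in increasing order. Put $L_i=(S_u)^{(u_i-u)/2}$, so that $S_u\subseteq L_i\subseteq S_{(u+u_i)/2}$ and $L_1=S_u$. By (3),
$$\Xi(I)-\sum_i\Xi(J_i)=2\sum_i\big(R(L_i,\delta_i)-R(S_{u_i},\delta_i)\big).\tag{4}$$
If $\lambda=1$ and $q=2$, only $i=2$ can contribute. Lemma 4.3 with $t=u_2$ and $\rho=\delta_2$ then gives $4\gamma(I)$.

In general, we pass from $L_i$ to $S_{u_i}$ in steps. Let $w_k=v-2^{-k}(v-u)$, and define
$$M_{i,0}=L_i,\qquad M_{i,k}=S_{\min\{u_i,w_k\}}\quad(k\ge1).$$
For large $k$ we have $M_{i,k}=S_{u_i}$.

Fix $k\ge0$. If $u_i\le w_k$, then $M_{i,k}=M_{i,k+1}$. If $u_i>w_k$, both sets lie between $S_{w_k}$ and $S_t$, where $t=\min\{u_i,w_{k+1}\}$. Moreover,
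$$t+\delta_i\le(t+v)/2\le w_{k+2}.$$
So Lemma 4.3 applies on $[w_k,w_{k+3}]$ with $\rho=w_{k+3}-w_{k+2}=(v-w_k)/8$. The $\delta_i$ with $u_i>w_k$ sum to at most $(v-w_k)/2=4\rho$. Therefore
$$\sum_i\big|R(M_{i,k},\delta_i)-R(M_{i,k+1},\delta_i)\big|\le2(q+4\lambda)\,\gamma([w_k,w_{k+3}]).$$
Applying Lemma 4.2 to each residue class of $k$ modulo $3$ gives $\sum_k\gamma([w_k,w_{k+3}])\le3\gamma(I)$. Summing over $k$ and using (4) finishes the proof. ∎

### 4.2 The Characterization

**Theorem 4.1.** *Let $c$ be gradual and $\lambda$-reversible, with $1\le\lambda\le\infty$, and let $W>0$. Put*
$$N=\min\{n,\lceil2D/W\rceil\},\qquad q=\min\{\lceil\lambda\rceil+1,N\}.$$
*Then*
$$W\le500\,q\log_qN\cdot\Gamma .$$
*If $c$ is symmetric, then*
$$\Gamma\le W\le\big(16\lceil\log_2N\rceil+8\big)\,\Gamma.$$

*Proof.* Note that $N\ge2$. We cut $[0,D]$ into at most $N$ intervals. If $N=n$, cut at the values of $\phi$ on $V$. Otherwise use $N$ equal intervals, each of length at most $W/2$. Summing over these intervals, let
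$$T=\sum_{[u,v]}2\min\{b_{S_u},(v-u)/2\}.$$
The term for $[u,v]$ vanishes where $\phi\le u$. Elsewhere it lies between $\min\{\phi-u,v-u\}$ and $v-u$. Thus $T(x)$ lies between $\phi(x)$ and the first interval endpoint that is at least $\phi(x)$. For either choice of cuts, $0\le T-\phi\le W/2$ on $V$. Hence
$$\sum_J\Xi(J)=\sigma(T)\ge W/2.$$

By (3), every interval has $|\Xi(J)|\le4\Gamma$. So $W\le8N\Gamma$, with no assumption on $\lambda$. This proves the general bound when $q=N$.

Otherwise $q=\lceil\lambda\rceil+1<N$. Merge consecutive intervals in blocks of at most $q$, and repeat. After at most $\lceil\log_qN\rceil$ rounds, only $[0,D]$ remains. By Lemmas 4.4 and 4.2, each round changes $\sum_J\Xi(J)$ by at most $60q\,\gamma([0,D])\le120q\Gamma$. Therefore
$$W/2\le120q\lceil\log_qN\rceil\,\Gamma+4\Gamma\le250\,q\log_qN\cdot\Gamma.$$
For symmetric costs, merge in pairs. Each of the at most $\lceil\log_2N\rceil$ rounds then changes the sum by at most $8\Gamma$, which gives the last claim. ∎

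Now suppose a regulator pays to change the features of group $b$ before any classifier is chosen. Spending $W$ removes the gap for all classifiers. No subsidy can achieve nearly the same protection much more cheaply.

**Corollary 4.1.** *Let $c$ be a norm cost on a convex set of diameter $D_0$, and let $0<\varepsilon\le D_0$. Suppose $\mu_b$ is moved to a finitely supported $\mu_b'$ at average cost $s$, after which every classifier has absolute gap at most $\varepsilon$. Then*
$$s\ge W-\big(16\lceil\log_2(2D_0/\varepsilon)\rceil+8\big)\varepsilon.$$

*Proof.* The transport cost $W'$ from $\mu_b'$ to $\mu_a$ is at least $W-s$. Either $W'\le\varepsilon$, or Theorem 4.1 applies to it with $N\le\lceil2D_0/\varepsilon\rceil$. ∎

## 5 Case Study: A Single Score

Let $\mathcal X=[0,1]$ be the range of a score, and let
$$c_\lambda(x,x')=(x'-x)_++\tfrac1\lambda(x-x')_+ .$$
This cost is gradual and $\lambda$-reversible. Up to scaling, $c_\infty$ is the cost used for credit scores in [12].

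**Example 5.1 (One-way costs).** Under $c_\infty$, every burden has the form $(\tau-x)_+$ and is convex. Put group $b$ at $1/2$, and split group $a$ equally between $0$ and $1$. Then $W=1/4$, but $\Gamma_+=0$ by Jensen's inequality. So Theorem 3.1 needs $\lambda<\infty$.

This family of costs already shows that Theorem 4.1 is optimal. The proof is in the appendix.

**Theorem 5.1.** *There is a universal $\kappa>0$ with the following property. Let $1\le\lambda\le\infty$, let $N\ge2$ be an integer, and put $q=\min\{\lceil\lambda\rceil+1,N\}$. Under $c_\lambda$, there are two groups with $W>0$, $n\le N$, $2D/W\le N$, and*
$$W\ge\kappa\,q\log_qN\cdot\Gamma.$$
*The statement for $\lambda=1$ also holds for the Euclidean cost on $\mathbb R^d$, for every $d\ge1$.*

Together, the two theorems give the largest possible ratio for gradual costs.

| Reversibility | Largest $W/\Gamma$ |
|---|---|
| $\lambda=O(1)$ | $\Theta(\log N)$ |
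| $2\le\lambda\le N$ | $\Theta(\lambda\log N/\log\lambda)$ |
| $\lambda\ge N$, including one-way costs | $\Theta(N)$ |

## 6 Related Work

*Social burden.* The social gap comes from [12]. Hu, Immorlica and Vaughan [8] study disparities caused by unequal costs. Keswani and Celis [10] bound the gap of given classifiers and use the bounds in training. Gupta et al. [7] equalize a related measure of recourse, and Barrainkua et al. [1] minimize the burden of the worst-off group. These works evaluate or select a classifier. We know of no earlier characterization of the supremum over classifiers.

*Transport and fairness.* The closest precedent is due to Dwork et al. [3], who relate the largest violation of statistical parity by a Lipschitz randomized classifier to the earth mover's distance. Their test functions range over all suitably bounded Lipschitz functions, so duality applies directly. Ours are distances to sets, and Theorems 3.2 and 5.1 show that the analogous identity fails. Feldman et al. [4] certify data against disparate impact by arbitrary classifiers and repair it by transport. Corollary 4.1 shows that, for social burden, nearly the full cost of such a repair is necessary.

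*Techniques.* Bourgain's embedding theorem [2] uses distances to sets to preserve pairwise distances up to $O(\log n)$. Here they must detect a signed sum, in which the contributions of different pairs can cancel. The iteration in Section 3 is a greedy approximation in the spirit of Jones [9]. Merging intervals against a superadditive error follows Young [13] and the sewing lemma [5, 6]. The example in the appendix adapts the idea behind Takagi- and Zygmund-type functions, which have small second differences but large variation [11, 14].

## 7 Discussion of the Worst-Case Gap

The quantity $\Gamma$ describes what two groups are exposed to before a classifier is chosen. The classifiers that realize it can be irregular, and a restricted class may have much smaller gaps. We have also assumed a common cost with the triangle inequality, which some outcome monotonic costs of [12] lack.

The logarithmic bound does require gradual costs.

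**Proposition 7.1.** *For every $n=2^k$ with $k\ge1$, there is an $n$-point metric space and two distinct groups on it with $W\ge\frac12n^{\log_2(3/2)}\,\Gamma$.*

*Proof.* The ratio $W/\Gamma$ is unchanged by scaling $\sigma$, so we work with any nonzero signed measure $\sigma$ of total mass zero. Two points give ratio $1$. It suffices to double the number of points while multiplying the ratio by at least $3/2-o(1)$.

Given an instance, take two copies of the space. For large $r$, put $x$ in the first copy at distance $r-\phi(x)+\phi(y)$ from $y$ in the second. This is a metric because $\phi$ is Lipschitz. Give each copy the measure $\sigma$. Then add mass $W/r$ at a point of the first copy and $-W/r$ at its twin.

Let $\omega=\max\phi-\min\phi$. The function equal to $\phi+r-2\omega$ on the first copy and to $\phi$ on the second is Lipschitz. So the new transport cost is at least $3W-o(1)$ as $r\to\infty$.

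If $A$ meets both copies, burdens are determined within each copy, and the absolute gap is at most $2\Gamma+o(1)$. If $A$ misses the first copy, the burden there is $r-\phi$ plus a bounded constant. That copy then contributes $-W+W+o(1)$. If $A$ misses the second copy, that copy likewise contributes $W-W+o(1)$. In both cases the other copy contributes at most $\Gamma+o(1)$ in absolute value. The new worst-case gap is therefore at most $2\Gamma+o(1)$. ∎

We have not determined the optimal dependence on $n$ for general metrics. We also leave open how far (1) can be improved for the Euclidean cost.

## Appendix A: Proof of Theorem 5.1

We make the groups differ at $m$ scales. Transport pays for every scale, while a classifier collects only a bounded total from all of them.

**Construction.** Fix integers $1\le p\le\lambda$ and $m\ge1$. Put $Q=12p$ and $B=4Q$. Let $\nu$ be uniform on the points
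$$x=\sum_{k=1}^mx_kB^{-k},\qquad x_k\in\{0,\dots,Q-1\}.$$
A *$k$-cell* is the set of points with given first $k$ digits. It has mass $Q^{-k}$ and width at most $B^{-k}/4$. The $Q$ children of a $(k-1)$-cell are successive translates by $B^{-k}$.

Let $e(0),\dots,e(Q-1)$ consist of $4p$ zeros, then $p$ copies of $(1,-1,-1,1)$, then $4p$ zeros. Its partial sums lie in $\{-1,0,1\}$, and exactly $p$ of them equal $1$. Define signed measures
$$\xi_k(x)=B^ke(x_k)\,\nu(x),\qquad \xi=\sum_{k=1}^m\xi_k.$$
The positive and negative parts of $\xi$ have a common mass $Z\le\frac16\sum_kB^k\le B^m/5$. Normalize them to obtain $\mu_b$ and $\mu_a$, so that $\sigma=\xi/Z$. Then $n\le Q^m$ and $D\le1/4$.

**Step 1: $W\ge m/(24Z)$.** Let $H(t)=\xi((-\infty,t])$. Any coupling moves mass at least $H(t)/Z$ upward across $t$, so $ZW\ge\int H_+$.

In a $(k-1)$-cell, consider the empty interval after a child at which the partial sum of $e$ is $1$. Its length is at least $\frac34B^{-k}$. On it, $\xi_k$ contributes $4^k$ to $H$. Each finer level contributes $0$, and each level $j<k$ contributes at most $4^j$ in absolute value. So $H\ge\frac23 4^k$ there.

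Level $k$ has $pQ^{k-1}$ such intervals, and the intervals of all levels are disjoint. Each level therefore adds at least
$$pQ^{k-1}\cdot\tfrac23 4^k\cdot\tfrac34B^{-k}=\tfrac1{24}$$
to $\int H_+$.

**Step 2: hinges.** A $(k-1)$-cell is a union of *rows* $\{y+jB^{-k}:0\le j<Q\}$. Its contribution to $\xi_k(h)$ is $4^k$ times the average over its rows of
$$\sum_je(j)\,h(y+jB^{-k}).\tag{5}$$
Each block $(1,-1,-1,1)$ annihilates affine functions. For a hinge $h(x)=(t-x)_+$, at most one cell contributes. In each of its rows, at most one block contributes, and by at most $B^{-k}$. Hence
$$\big|\xi_k\big((t-\cdot)_+\big)\big|\le Q^{-k}.\tag{6}$$

**Step 3: $\Gamma\le8/(pZ)$.** We may assume $\lambda<\infty$, since burdens under $c_\infty$ are pointwise limits of burdens under $c_\lambda$. We may also take $A$ closed.

Then $b_A$ is the sum of the functions $h=b_A\mathbf 1_U$ over the components $U$ of $\mathbb R\setminus A$. If $U=(u,v)$ is bounded, then $h(x)=\min\{(x-u)/\lambda,\,v-x\}$ on $U$, so $\max h\le|U|/p$. If $U$ is unbounded, $h$ has a single kink. In both cases the slope changes of $h$ total at most $4$ in absolute value, so (6) gives $|\xi_k(h)|\le4Q^{-k}$.

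Put $w=\nu(U)$. It suffices to prove $|\xi(h)|\le8w/p$, since the components are disjoint.

The levels with $Q^{-(k-1)}\le3w$ form a geometric series and contribute at most $\frac{12}{11}w/p$. If no other level contributes, we are done. Otherwise, let $K$ be the largest level with $Q^{-(K-1)}>3w$ and $\xi_K(h)\ne0$.

The interval $U$ then contains a point with $e(x_K)\ne0$, in some $(K-1)$-cell $C$. If $U$ contained the first or last point of $C$, it would contain a third of the children of $C$, whose mass exceeds $w$. So $U$ lies in the convex hull of $C$, and $|U|\le B^{-(K-1)}/4$. The levels $k<K$ therefore contribute at most
$$\sum_{k<K}B^kw\max h\le\frac{w}{3p}.$$

For level $K$, put $t=Q^Kw$. The interval $U$ contains at most $t$ whole children of $C$, so $|U|\le(t+2)B^{-K}$. There are two cases.

1. If $t\le1$, then $|\xi_K(h)|\le B^Kw\max h\le3w/p$.
2. If $t>1$, summation by parts bounds (5) in absolute value by the total variation of $h$, which is $2\max h$. Only $C$ contributes, so $|\xi_K(h)|\le4^K\cdot6tB^{-K}/p=6w/p$.

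Since $\frac{12}{11}+\frac13+6<8$, the step is complete.

**Step 4: parameters.** We have shown $W\ge pm\,\Gamma/192$. Both $n$ and $2D/W$ are at most $3B^m$.

For $N\ge144$, choose $p=\max\{1,\lfloor q/144\rfloor\}$. Then $q/288\le p\le\lambda$ and $3B=144p\le\min\{N,q^8\}$. Choose $m=\lfloor\log_{3B}N\rfloor\geq 1$. Then $3B^m\le N$ and $m\ge\frac1{16}\log_qN$, which gives the claim.

For $N<144$, the quantity $q\log_qN$ is bounded. Placing group $b$ at $0$ and group $a$ at $1$ then suffices.

**Step 5: the Euclidean cost.** Take $p=1$, and place the construction on a line in $\mathbb R^d$. The bounds on $W$, $D$ and $n$ are unchanged. It remains to bound $|\xi(h)|$ by a constant, where $h$ is the restriction to the line of $b_A$ for any nonempty $A\subseteq\mathbb R^d$.

Call a $j$-cell *far* if $h\ge B^{-j}$ at all its points. Subcells of far cells are far. We split $\xi(h)$ into the contributions of $(k-1)$-cells to $\xi_k(h)$.

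On a $(k-1)$-cell $C$ that is not far, $h\le\frac54B^{1-k}$, and the contribution is at most $\int_CB^kh\,d\nu$ in absolute value. For each $x$, the sum of $B^kh(x)$ over levels with $h(x)\le\frac54B^{1-k}$ is at most $2B$. So these cells contribute at most $2B$ in total.

Now let $C$ be a maximal far $j$-cell. On its convex hull, $h\ge\frac34B^{-j}$. There $h$ is an infimum of functions $\sqrt{(x-s)^2+r^2}$, each with second derivative at most $\frac43B^j$. Thus $h-\frac23B^jx^2$ is concave on the hull, and $h''$ is a measure whose positive part has mass at most $1/3$. Since $|h'|\le1$, the total variation of this measure is at most $2+2/3<3$.

On the hull, $h$ is therefore an affine function plus a signed mixture of hinges of total weight at most $3$. By the argument for (6), $C$ and its subcells contribute at most $3\sum_{k>j}Q^{-k}\le\nu(C)$ in absolute value.

The maximal far cells are disjoint, so $|\xi(h)|\le2B+1=97$. Hence $W\ge m\Gamma/(24\cdot97)$, and we conclude as in Step 4. ∎
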